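# Decoherence Time Maximization for Oscillator Memories at High Fidelity: Global Solution for Nonsingular Weights and Asymptotic Bounds for Singular Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an open quantum harmonic oscillator used as a memory, with a fixed coupling to vacuum fields which act directly on the stored variables. Its decoherence time is the first moment when a weighted mean-square deviation from the initial values exceeds a relative level $\epsilon$. Vladimirov and Petersen maximized a quadratic approximation of this time in $\epsilon$ over the energy matrix. Here, the decoherence time itself is maximized. For a nonsingular weighting matrix and $\epsilon\le 1/(25\kappa^2)$, where $\kappa$ is an explicit condition number, we prove that it is strictly quasiconcave on the whole space of energy matrices. We obtain a necessary and sufficient condition for its unique global maximum, also under closed convex constraints. For singular weights, we show that the approximation misses a term of order $\epsilon^{3/2}$ in the unconstrained supremum, unless an explicit matrix vanishes. This term requires energy matrices which grow as $\epsilon\to0$. Its coefficient is found up to absolute constant factors in general, and exactly for weights of corank one.

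## I. INTRODUCTION

The storage of quantum information requires a physical system whose noncommuting variables stay close to their initial values. An isolated system with zero Hamiltonian achieves this perfectly, but any coupling to external fields introduces noise. When the coupling cannot be removed, for example by passing to a decoherence-free subsystem [10], the Hamiltonian remains available as a design parameter for prolonging the storage.

For open quantum harmonic oscillators (OQHOs), governed by linear Hudson–Parthasarathy equations [8], [9], this problem was posed by Vladimirov and Petersen [1]. They defined a decoherence time $\tau$ through a weighted mean-square deviation and a fidelity level $\epsilon$. Their main result [1, Theorem 1] is a linear equation for the energy matrices which maximize the second-order Taylor polynomial $\widehat\tau$ of $\tau$ in $\epsilon$. High-fidelity approximations were later optimized for finite-level systems [2], partially isolated subsystems [3] and networks [4]. Measurement-based and time-varying memory control are considered in [6], [7].

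The closest work on the exact decoherence time that we know of is by Vladimirov, Petersen and Shi [5]. They compute its first two derivatives in the system parameters. They also show that, at a regular fidelity level, a strong local maximum of $\tau$ is a strong local minimum of a finite-horizon deviation. We use their idea of passing to a fixed horizon. However, these local results do not decide whether a global maximum exists or is unique. Nor do they show that maximizing $\widehat\tau$ approximates the supremum of $\tau$, since the Taylor remainder is not uniform in the energy matrix.

The present paper addresses these questions under the assumptions of [1, Theorem 1]. For a nonsingular weighting matrix and $\epsilon$ below an explicit threshold, independent of the coupling, Theorem 1 gives existence, uniqueness and a necessary and sufficient condition for the global maximum of $\tau$. Theorem 2 identifies the solution of [1] as the leading term of a convergent series for the exact maximizer and shows that it loses a time $O(\epsilon^4)$. For singular weights, Theorems 3 and 4 show that the loss is of order $\epsilon^{3/2}$ for almost every coupling, provided the energy matrix is unrestricted. It then exceeds the $\epsilon^2$ term optimized in [1]. Noise control by strong quadratic Hamiltonians has been studied for time-dependent protocols and other criteria [11], [12]; all Hamiltonians below are constant in time.

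## II. OSCILLATOR MEMORY AND DECOHERENCE TIME

We follow the setting of [1]. The OQHO has an even number $n$ of self-adjoint variables, forming a vector $X$ with $[X,X^{\rm T}]=2i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. They satisfy

$$
{\rm d}X=AX\,{\rm d}t+B\,{\rm d}W. \tag{1}
$$

Here, $W$ is a quantum Wiener process of even dimension $m$ in the vacuum state, independent of $X(0)$. Its Ito matrix is $I_m+iJ$, with $J=I_{m/2}\otimes\mathbf J$ and $\mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. The coefficients are

$$
A=2\Theta R+\widetilde A,\qquad \widetilde A=-\tfrac12BJB^{\rm T}\Theta^{-1},\qquad B=2\Theta N^{\rm T}. \tag{2}
$$

The coupling matrix $N\in\mathbb R^{m\times n}$ is fixed, and the energy matrix $R$ ranges over the space $\mathbb S_n$ of real symmetric matrices. Matrices $\Theta S$ with $S\in\mathbb S_n$ are called Hamiltonian. From (2), $A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0$, which is the physical realizability relation of [9]. Its integral form is

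$$
{\rm e}^{tA}\Theta{\rm e}^{tA^{\rm T}}=\Theta-\int_0^t{\rm e}^{vA}BJB^{\rm T}{\rm e}^{vA^{\rm T}}{\rm d}v. \tag{3}
$$

The initial second moments $\mathbf E(X(0)X(0)^{\rm T})=P+i\Theta\succcurlyeq0$ are assumed finite. Their real part satisfies $P\succ0$. Indeed, if $Px=0$ for a real $x$, then $x^{\rm T}(P+i\Theta)x=0$, whence $(P+i\Theta)x=0$ and $x=0$.

Let $\Sigma=F^{\rm T}F$ be a weighting matrix, with $F\in\mathbb R^{s\times n}$ of full row rank. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and put $\mathbf S(M):=\frac12(M+M^{\rm T})$ and $Q:=BB^{\rm T}$. The mean square of $F(X(t)-X(0))$ is [1]

$$
\Delta(t,R)=\|F({\rm e}^{tA}-I_n)\sqrt P\|^2+\int_0^t\|F{\rm e}^{vA}B\|^2{\rm d}v, \tag{4}
$$

and the decoherence time is

$$
\tau(\epsilon,R):=\inf\{t\ge0:\ \Delta(t,R)>\epsilon\Delta_*\},\qquad \Delta_*:=\|F\sqrt P\|^2. \tag{5}
$$

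Thus, $\tau\ge t$ if and only if $\Delta\le\epsilon\Delta_*$ on $[0,t]$. Also, $\Delta(\tau,R)=\epsilon\Delta_*$ whenever $\tau$ is finite.

As in [1, Theorem 1], **we assume throughout that $FB\ne0$**. Uniformly over bounded sets of matrices $R$,

$$
\Delta(t,R)=t\|FB\|^2+t^2\Delta_2(R)+O(t^3),\qquad \Delta_2(R):=\langle\Sigma Q,A\rangle+\|FA\sqrt P\|^2, \tag{6}
$$

and hence $\tau=\widehat\tau+O(\epsilon^3)$, where

$$
\widehat\tau:=\tau'\epsilon-\frac{\tau'^2\Delta_2(R)}{\|FB\|^2}\epsilon^2,\qquad \tau':=\frac{\Delta_*}{\|FB\|^2}. \tag{7}
$$

By [1, Theorem 1], $R$ maximizes $\widehat\tau$ if and only if

$$
\mathbf S(\Theta\Sigma(Q+2AP))=0. \tag{8}
$$

Completion of the square shows that $\Delta_2$ is bounded below, so $\sup_R\widehat\tau=\tau'\epsilon+O(\epsilon^2)$. Our subject is the exact problem

$$
\tau_*(\epsilon):=\sup_{R\in\mathbb S_n}\tau(\epsilon,R). \tag{9}
$$

## III. LOCALIZATION AND CONVEXITY OF THE DEVIATION

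In this section and the next, $\Sigma\succ0$. Let $\sigma>0$ be the smallest singular value of $F\sqrt P$, and put

$$
\kappa:=\frac{\|F\sqrt P\|}{\sigma},\qquad \epsilon_0:=\frac1{25\kappa^2}. \tag{10}
$$

For example, $\epsilon_0=1/(25n)$ if $\Sigma=P^{-1}$. We equip $\mathbb R^{n\times n}$ with the Euclidean norm

$$
|M|:=\sigma^{-1}\|FM\sqrt P\| \tag{11}
$$

and denote its inner product by $(\cdot,\cdot)$. The definition of $\sigma$ gives $\|P^{-1/2}M\sqrt P\|\le|M|$ and $\sigma\|P^{-1/2}B\|\le\|FB\|$. Therefore,

$$
|M_1M_2|\le|M_1|\,|M_2|,\qquad \|FMB\|\le|M|\,\|FB\|. \tag{12}
$$

For $t>0$, let $\mathcal B_t:=\{R\in\mathbb S_n:|tA|\le\ln\frac54\}$. This set is compact and convex, and may be empty. Also, put $t_0:=\sigma^2/(16\|FB\|^2)$.

**Lemma 1.** *Suppose $\Sigma\succ0$, $0<\epsilon\le\epsilon_0$ and $0<t<\infty$.*

*(a) If $\tau(\epsilon,R)\ge t$, then $R\in\mathcal B_t$ and $t\le t_0$.*

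*(b) If $R\in\mathcal B_t$, then $\partial_v\Delta(v,R)>0$ for all $v\in[0,t]$.*

*(c) If $t\le t_0$, then the Hessian of $\Delta(t,\cdot)$ is positive definite at every point of $\mathcal B_t$.*

*Proof.* (a) By (4), (5), $|{\rm e}^{vA}-I_n|\le\kappa\sqrt\epsilon\le\frac15$ on $[0,t]$. The series

$$
\sum_{k\ge1}\frac{(-1)^{k-1}}k({\rm e}^{vA}-I_n)^k
$$

can therefore be differentiated term by term on this interval. Its derivative is $A$ and it vanishes at $v=0$, so its sum is $vA$. Hence, $|tA|\le\sum_{k\ge1}5^{-k}/k=\ln\frac54$. Furthermore, (12) gives $\|F{\rm e}^{vA}B\|\ge\frac45\|FB\|$. Consequently, $\frac{16}{25}t\|FB\|^2\le\epsilon\Delta_*\le\sigma^2/25$, that is, $t\le t_0$.

(b) Let $M:=vA$, so that ${\rm e}^{|M|}-1\le\frac14$. By their power series, both ${\rm e}^M-I_n$ and $M{\rm e}^M$ are within distance $\frac14|M|$ of $M$. Hence,

$$
\tfrac v2\,\partial_v|{\rm e}^{vA}-I_n|^2=({\rm e}^M-I_n,M{\rm e}^M)\ge\big(1-\tfrac14-\tfrac14-\tfrac1{16}\big)|M|^2\ge0.
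$$

The first term in (4) is thus nondecreasing. The derivative of the second is $\|F{\rm e}^{vA}B\|^2>0$.

(c) We have $\Delta(t,R)=\sigma^2f(tA)$, where

$$
f(M):=|{\rm e}^M-I_n|^2+\theta\int_0^1\frac{\|F{\rm e}^{uM}B\|^2}{\|FB\|^2}{\rm d}u,\qquad \theta:=\frac{t\|FB\|^2}{\sigma^2}\le\frac1{16}.
$$

Let $|M|\le\ln\frac54$ and $0\le u\le1$. Termwise differentiation at $x=0$ and (12) give, for any matrix $E$,

$$
|{\rm e}^{uM}-I_n|\le\tfrac14,\qquad |\partial_x{\rm e}^{M+xE}-E|\le\tfrac14|E|,\qquad |\partial_x^2{\rm e}^{u(M+xE)}|\le\tfrac54u^2|E|^2.
$$

Discarding the nonnegative squared first derivative under the integral, we obtain

$$
\tfrac12\partial_x^2f(M+xE)\big|_{x=0}\ge\Big(\tfrac9{16}-\tfrac14\cdot\tfrac54-\tfrac1{16}\cdot\tfrac{25}{16}\cdot\tfrac13\Big)|E|^2\ge\tfrac15|E|^2.
$$

The assertion follows because $R\mapsto tA$ is affine and injective. ∎

Part (a) makes the subsequent argument global: every energy matrix which keeps the memory within tolerance until time $t$ lies in a region where $\Delta(t,\cdot)$ is strictly convex.

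## IV. EXACT DECOHERENCE TIME MAXIMIZATION

Let $V(t):=\int_0^t{\rm e}^{vA}Q{\rm e}^{vA^{\rm T}}{\rm d}v$, so that the last term in (4) is $\langle\Sigma,V(t)\rangle$. Define

$$
\Gamma(t,R):=\int_0^t{\rm e}^{(t-v)A^{\rm T}}\Sigma\Big(({\rm e}^{tA}-I_n)P{\rm e}^{vA^{\rm T}}+{\rm e}^{(t-v)A}V(v)\Big){\rm d}v. \tag{13}
$$

Variation of constants, together with $\dot V=AV+VA^{\rm T}+Q$, gives the first variations

$$
\delta{\rm e}^{tA}=\int_0^t{\rm e}^{(t-v)A}(\delta A){\rm e}^{vA}{\rm d}v,\qquad
\delta V(t)=2\int_0^t{\rm e}^{(t-v)A}\,\mathbf S((\delta A)V(v))\,{\rm e}^{(t-v)A^{\rm T}}{\rm d}v.
$$

Thus, $\delta\Delta=2\langle\Gamma,\delta A\rangle$. Since $\delta A=2\Theta\,\delta R$, the gradient on $\mathbb S_n$ is

$$
\partial_R\Delta=-4\mathbf S(\Theta\Gamma). \tag{14}
$$

**Theorem 1.** *Suppose $\Sigma\succ0$, $FB\ne0$ and $0<\epsilon\le\epsilon_0$, with $\epsilon_0$ from (10). Then $\tau(\epsilon,\cdot)$ is bounded and strictly quasiconcave on $\mathbb S_n$:*

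$$
\tau(\epsilon,(1-x)R+xR')>\min\{\tau(\epsilon,R),\tau(\epsilon,R')\},\qquad R\ne R',\quad 0<x<1.
$$

*It has a unique maximizer on every nonempty closed convex set $\mathcal R\subset\mathbb S_n$. A matrix $R\in\mathcal R$ is this maximizer if and only if*

$$
\langle\Theta\Gamma(\tau(\epsilon,R),R),\,R'-R\rangle\le0\qquad\text{for all }R'\in\mathcal R. \tag{15}
$$

*In particular, the supremum (9) is attained at the unique solution of*

$$
\mathbf S\big(\Theta\Gamma(\tau(\epsilon,R),R)\big)=0. \tag{16}
$$

*Proof.* By Lemma 1(a), $\tau\le t_0$. Parts (a) and (b) show that, for $0<t\le t_0$,

$$
\mathcal C_t:=\{R:\tau(\epsilon,R)\ge t\}=\{R\in\mathcal B_t:\Delta(t,R)\le\epsilon\Delta_*\}. \tag{17}
$$

This set is compact. Given $R\ne R'$, let $t$ be the smaller of their decoherence times. By (c), every interior point of the segment joining them lies in $\mathcal B_t$ and has $\Delta(t,\cdot)<\epsilon\Delta_*$. By (b) and continuity in time, its decoherence time exceeds $t$. This proves strict quasiconcavity.

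For $0<t<\sup_{\mathcal R}\tau$, the sets $\mathcal C_t\cap\mathcal R$ are nonempty, compact and nested. Any point of their intersection is a maximizer, and strict quasiconcavity makes it unique.

Now fix $R\in\mathcal R$ and put $t:=\tau(\epsilon,R)$. Suppose (15) holds and a different $R'\in\mathcal R$ has $\tau(\epsilon,R')\ge t$. Both matrices lie in $\mathcal B_t$, so (c) and (14) yield

$$
\Delta(t,R')>\Delta(t,R)-4\langle\Theta\Gamma(t,R),R'-R\rangle\ge\epsilon\Delta_*.
$$

This contradicts (17). Hence, $R$ is the maximizer.

Conversely, suppose (15) fails for some $R'$, and let $R_x:=R+x(R'-R)$. For small $x>0$, (14) gives $\Delta(t,R_x)<\epsilon\Delta_*$. The inequality $\partial_v\Delta>0$ on $[0,t]$ holds at $R$ by (b) and persists at $R_x$ by uniform continuity. Therefore, $\tau(\epsilon,R_x)>t$, and $R$ is not a maximizer. ∎

In view of (17), the optimum can be found by bisection over $t\in(0,t_0]$, with a convex feasibility problem at each step. Also, (16) at $R=0$ is an exact criterion for optimality of the zero Hamiltonian in this range of $\epsilon$.

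As a general condition for quasiconcavity, the bound on $\kappa^2\epsilon$ can be relaxed at most by a constant factor. To see this, take $n=2$, $\Theta=\frac12\mathbf J$, $P=I_2$, any $B\ne0$ and $F={\rm diag}(1,\sqrt{\epsilon/40})$, so that $\kappa^2\epsilon=40+\epsilon$. The matrices

$$
M_\pm:=\begin{bmatrix}\frac32\sqrt\epsilon&\pm\frac12\sqrt\epsilon\\ \mp4&-\frac32\sqrt\epsilon\end{bmatrix}
$$

are Hamiltonian, with $M_\pm^2=(\frac94\epsilon-2\sqrt\epsilon)I_2$. As $\epsilon\to0$, uniformly in $u\in[0,1]$,

$$
\epsilon^{-1}\|F({\rm e}^{uM_\pm}-I_2)\|^2\to\big(\tfrac32u-u^2\big)^2+\tfrac{13}{20}u^2\le\tfrac{81}{256}+\tfrac{13}{20}<1.
$$

For $\frac12(M_++M_-)$, the corresponding limit at $u=1$ is $\frac94$. Fix a small $\epsilon$, define $R_\pm$ by $2t\Theta R_\pm=M_\pm$, and let $t\to0$. The contributions of $\widetilde A$ and $B$ to $\Delta$ on $[0,t]$ then tend to zero. So, for small $t$, both $R_\pm$ have decoherence times greater than $t$, while that of their midpoint is less than $t$.

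To compare (16) with (8), expand (13) in time:

$$
\begin{aligned}
\Gamma&=\tfrac12t^2\Sigma(Q+2AP)+\tfrac16t^3\Gamma_3(R)+O(t^4),\\
\Gamma_3(R)&:=3(A^{\rm T}\Sigma AP+\Sigma A^2P+\Sigma APA^{\rm T})+A^{\rm T}\Sigma Q+2\Sigma AQ+\Sigma QA^{\rm T}.
\end{aligned} \tag{18}
$$

**Theorem 2.** *Suppose $\Sigma\succ0$ and $FB\ne0$. Then $\tau_*(\epsilon)$ and the maximizer $R_*(\epsilon)$ in (9) extend to real analytic functions on $[0,\epsilon_0]$. In the expansion $R_*(\epsilon)=\sum_{j\ge0}\epsilon^jR_j$ near zero, $R_0$ is the unique solution of (8), and $R_1$ is the unique symmetric solution of*

$$
\Theta\Sigma\Theta R_1P+PR_1\Theta\Sigma\Theta+\tfrac16\tau'\,\mathbf S(\Theta\Gamma_3(R_0))=0. \tag{19}
$$

*For every $k\ge0$, as $\epsilon\to0+$,*

$$
\tau_*(\epsilon)-\tau\Big(\epsilon,\sum_{j=0}^k\epsilon^jR_j\Big)=\frac{4\tau'^2\|F\Theta R_{k+1}\sqrt P\|^2}{\|FB\|^2}\,\epsilon^{2k+4}+O(\epsilon^{2k+5}). \tag{20}
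$$

*Proof.* By (18), $\Psi(t,R):=2t^{-2}\mathbf S(\Theta\Gamma(t,R))$ extends analytically to $t=0$, where it equals the left-hand side of (8). The linear part of the affine map $\Psi(0,\cdot)$ is $E\mapsto4\mathbf S(\Theta\Sigma\Theta EP)$. Its quadratic form is $-4\|F\Theta E\sqrt P\|^2$, so it is invertible on $\mathbb S_n$. Thus, (8) and (19) are uniquely solvable.

Consider the equations $\Delta(t,R)=\epsilon\Delta_*$ and $\Psi(t,R)=0$. They hold at $(0,R_0)$ for $\epsilon=0$, and at $(\tau_*,R_*)$ for $0<\epsilon\le\epsilon_0$. At each of these points, $\partial_t\Delta>0$, $\partial_R\Delta=0$, and $\partial_R\Psi$ is invertible. For $t>0$, these facts follow from Lemma 1, (14) and (16). The analytic implicit function theorem provides a local analytic branch $(t(\epsilon),R(\epsilon))$ through each point. By continuity, $\Delta(\cdot,R(\epsilon))$ has a positive derivative on $[0,t(\epsilon)]$ along this branch. Hence, $t(\epsilon)=\tau(\epsilon,R(\epsilon))$, and Theorem 1 identifies the branch with $(\tau_*,R_*)$ for $0<\epsilon\le\epsilon_0$. Since $\tau_*=\tau'\epsilon+O(\epsilon^2)$, the terms of order $\epsilon$ in $\Psi=0$ give (19).

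Write the truncated series as $R=R_*+E$, with $E=-\epsilon^{k+1}R_{k+1}+O(\epsilon^{k+2})$. The remainder in (6) is $t^3$ times an analytic function, and $\partial_R\Delta(\tau_*,R_*)=0$. Therefore,

$$
\Delta(\tau_*,R)-\epsilon\Delta_*=4\tau_*^2\|F\Theta E\sqrt P\|^2+O(\epsilon^3\|E\|^2).
$$

By the mean value theorem, the left-hand side equals $(\|FB\|^2+O(\epsilon))(\tau_*-\tau(\epsilon,R))$. This proves (20). ∎

For $k=0$, the relation (20) shows that the solution of [1] loses $O(\epsilon^4)$, and this order is attained. For instance, let $\Theta=\frac12\mathbf J$, $F=P=I_2$ and $B={\rm diag}(1,0)$. Then $\widetilde A=0$, and $\mathbf S(\Theta M)=0$ if and only if $M$ is a scalar matrix. Equation (8) gives $A=\frac14{\rm diag}(-1,1)$. The matrix $\Gamma_3(R_0)=\frac9{16}I_2-{\rm diag}(1,0)$ is not scalar, so $R_1\ne0$.

## V. UPPER BOUNDS FOR ARBITRARY WEIGHTS

We now allow any $s\le n$. If $s<n$, the threshold in (5) controls only $F{\rm e}^{tA}$, and Lemma 1(a) is no longer available. Put $\omega(x,y):=x\Theta y^{\rm T}$ for row vectors $x,y$, and consider the $(n-s)$-dimensional space

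$$
\mathcal V:=\{y\in\mathbb R^{1\times n}:\ y\Theta F^{\rm T}=0\}.
$$

It describes the variables $yX$ which commute with all the stored variables $FX$. For a subspace $\mathcal L\subset\mathcal V$, define

$$
\gamma(\mathcal L):=\max\Big\{\frac{\langle FB,YB\rangle}{\|FB\|^2}:\ Y\in\mathbb R^{s\times n}\text{ has rows in }\mathcal L,\ \|Y\sqrt P\|^2\le\Delta_*\Big\}
=\frac{\sqrt{\Delta_*}\,\|FQL^{\rm T}\|}{\|FB\|^2}. \tag{21}
$$

In the last expression, the rows of $L$ form a basis of $\mathcal L$ with $LPL^{\rm T}=I$. It is obtained by writing $Y=aL$ and applying the Cauchy–Schwarz inequality.

Let $\gamma:=\gamma(\mathcal V)$, with $\gamma=0$ if $s=n$. Then $\gamma=0$ if and only if ${\rm im}(QF^{\rm T})\subset{\rm im}(\Theta F^{\rm T})$. If $s<n$, the matrix $FBB^{\rm T}L^{\rm T}$ is a nonzero polynomial in $B$, so $\gamma>0$ for almost every coupling matrix. If the stored variables commute with each other, in particular if $s=1$, then $Y=F$ is admissible and $\gamma\ge1$.

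**Theorem 3.** *Suppose $FB\ne0$. Then, as $\epsilon\to0+$,*

$$
\tau_*(\epsilon)\le\tau'\epsilon\big(1+\tfrac43\gamma\sqrt\epsilon+O(\epsilon)\big). \tag{22}
$$

*If, in addition, $s=n-1$, then*

$$
\tau_*(\epsilon)\le\tau'\epsilon\big(1+\tfrac{\sqrt3}2\gamma\sqrt\epsilon+O(\epsilon^{3/4})\big). \tag{23}
$$

*Proof.* Put $h:=\sqrt\epsilon$, $\tau:=\tau(\epsilon,R)$, $G(t):=F{\rm e}^{tA}$ and $D(t):=G(t)-F$. All constants in this proof are independent of $R$ and of small $h$.

*Step 1: an envelope for the deviation.* Since $P\succ0$, we have $D=O(h)$ up to time $\tau$. Hence, $\|GB\|^2=\|FB\|^2(1+O(h))$ there, and (4) gives $\tau=O(h^2)$. It suffices to consider $R$ with $\tau\ge\tau'h^2$. For such $R$, (4) implies

$$
\|D(u\tau)\sqrt P\|^2\le h^2\Delta_*(1-u+Ch),\qquad 0\le u\le1, \tag{24}
$$

with a constant $C$.

*Step 2: a consequence of the commutation relations.* Let $K(t):=D(t)\Theta F^{\rm T}$. For $0\le t\le w\le\tau$, (3) gives

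$$
G(w)\Theta G(t)^{\rm T}=G(w-t)\Theta F^{\rm T}-\int_0^tG(w-t+v)BJB^{\rm T}G(v)^{\rm T}{\rm d}v.
$$

Both the integral and $D(w)\Theta D(t)^{\rm T}$ are $O(h^2)$. Thus, $K(w)-K(t)^{\rm T}=K(w-t)+O(h^2)$. Taking $w=t$ shows that $K(t)^{\rm T}=K(t)+O(h^2)$. Taking $w=\tau$ then gives $K(t)+K(\tau-t)=K(\tau)+O(h^2)$. Integration over $[0,\tau]$ yields

$$
2\int_0^\tau K(t)\,{\rm d}t=\tau K(\tau)+O(h^4). \tag{25}
$$

*Step 3: proof of (22).* Let $L$ be the basis matrix in (21) for $\mathcal V$, and put $Y_0:=FQL^{\rm T}L$, with $Y_0=0$ if $s=n$. Then $(FQ-Y_0P)L^{\rm T}=0$. The Euclidean orthogonal complement of $\mathcal V$ is the row space of $F\Theta^{\rm T}$. Hence, for a fixed matrix $\Lambda$,

$$
FQ=Y_0P+\Lambda F\Theta^{\rm T},\qquad \|Y_0\sqrt P\|=\gamma\|FB\|^2/\sqrt{\Delta_*}.
$$

It follows that

$$
\|GB\|^2\ge\|FB\|^2+2\langle FQ,D\rangle\ge\|FB\|^2-2\|Y_0\sqrt P\|\,\|D\sqrt P\|+2\langle\Lambda,K\rangle.
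$$

Put $\mu:=\Delta_*^{-1/2}\int_0^1\|D(u\tau)\sqrt P\|\,{\rm d}u=O(h)$. By (4) and (25),

$$
h^2\Delta_*\ge\tau\|FB\|^2(1-2\gamma\mu)+\|D(\tau)\sqrt P\|^2+\tau\langle\Lambda,K(\tau)\rangle-O(h^4).
$$

With $x:=\|D(\tau)\sqrt P\|$, the second and third terms on the right sum to at least $x^2-C'h^2x\ge-\frac14C'^2h^4$ for a constant $C'$. Therefore,

$$
\tau\le\tau'h^2\big(1+2\gamma\mu+O(h^2)\big). \tag{26}
$$

By (24), $\mu\le h\int_0^1\sqrt{1-u+Ch}\,{\rm d}u=\frac23h+O(h^2)$, which proves (22).

*Step 4: proof of (23).* Let $s=n-1$. We show that $D$ is nearly quadratic in time. Let $y$ span $\mathcal V$. The row space of $F$ is $\{x:\omega(x,y)=0\}$ and contains $y$. Fix a row $z$ with $\omega(z,y)=1$; it completes the rows of $F$ to a basis.

Let $t$ be the largest number in $(0,\tau]$ for which $M:=tA$ has spectral radius at most 1. By the Cayley–Hamilton theorem, each entry $f(u)$ of $F({\rm e}^{uM}-I_n)$ solves a monic linear differential equation of order $n+1$ with characteristic roots in the closed unit disc. For solutions of such equations,

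$$
\max_{0\le j\le n}|f^{(j)}(0)|\le C_n\max_{[0,1]}|f|.
$$

Indeed, $\max_{[0,1]}|f|$ is positive and continuous on the compact set of such roots and of initial data with unit norm. Since $D=O(h)$, we obtain $FM=O(h)$ and $FM^2=O(h)$.

The kernel of the map $S\mapsto F\Theta S$ on $\mathbb S_n$ is spanned by $y^{\rm T}y$. Hence, by (2),

$$
M=\lambda\Theta y^{\rm T}y+E,\qquad E=O(\|FM\|+t)=O(h),
$$

for some real $\lambda$, which need not be bounded. Write $FM=aF+pz$, where $a$ and $p$ are $O(h)$. We have $zM=\lambda y+zE$, and so $FM^2=aFM+p(\lambda y+zE)$. This implies $\lambda p=O(h)$. Consequently,

$$
\mathcal FM=M'\mathcal F,\qquad \mathcal F:=\begin{bmatrix}F\\ z/(1+|\lambda|)\end{bmatrix},\qquad M'=\begin{bmatrix}O(h)&O(h)\\O(1)&O(h)\end{bmatrix}.
$$

Thus, $M'^2=O(h)$, and the spectral radius of $M$ is $O(\sqrt h)$. For small $h$, the choice of $t$ forces $t=\tau$.

Both $\mathcal F$ and $M'$ are bounded, and the top block row of $M'^3$ is $O(h^2)$. The exponential series therefore gives

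$$
D(u\tau)=uFM+\tfrac12u^2FM^2+O(h^2),\qquad 0\le u\le1.
$$

By (24), $D(\tau)=O(h^{3/2})$, whence $D(u\tau)=u(1-u)FM+O(h^{3/2})$. Applying (24) at $u=\frac23$ gives $\|FM\sqrt P\|\le\frac{3\sqrt3}2h\sqrt{\Delta_*}+O(h^{3/2})$. So $\mu\le\frac{\sqrt3}4h+O(h^{3/2})$, and (26) proves (23). ∎

## VI. DECOHERENCE TIME GAIN FOR SINGULAR WEIGHTS

The bound (22) leaves room for the following mechanism. The matrix $F{\rm e}^{tA}$ moves a distance of order $\sqrt\epsilon$ in a direction which lowers the noise intensity $\|F{\rm e}^{tA}B\|^2$, and returns close to $F$ before the threshold is reached. To quantify the gain, put

$$
c_-:=\liminf_{\epsilon\to0+}\frac{\tau_*(\epsilon)-\tau'\epsilon}{\tau'\epsilon^{3/2}}.
$$

We call $\eta\in C^1([0,1],\mathbb R^{s\times n})$ an *admissible excursion* if it has two properties. First,

$$
\eta(1)=0,\qquad \|\eta(u)\sqrt P\|^2<(1-u)\Delta_*\quad\text{for }0\le u<1. \tag{27}
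$$

Second, for each real $c$, with $T:=\tau'h^2(1+ch)$, there are energy matrices depending on $h$ such that

$$
F{\rm e}^{uTA}=F+h\eta(u)+O(h^2)\quad\text{as }h\to0+,\text{ uniformly in }u\in[0,1]. \tag{28}
$$

**Lemma 2.** *Every admissible excursion satisfies $c_-\ge g(1)$, where*

$$
g(u):=-\frac2{\|FB\|^2}\int_0^u\langle FB,\eta(v)B\rangle\,{\rm d}v.
$$

*Proof.* Take $c<g(1)$ and $h=\sqrt\epsilon$. Substitution of (28) into (4) gives

$$
\frac{\Delta(uT,R)}{\epsilon\Delta_*}=\Big[u+\frac{\|\eta(u)\sqrt P\|^2}{\Delta_*}+O(h\|\eta(u)\|)\Big]+h\big(cu-g(u)+O(h)\big).
$$

Since $\eta(u)=O(1-u)$, there is $u_0<1$ such that, for all small $h$ and $u\in[u_0,1]$, the square bracket is at most 1 and the last term is negative. On $[0,u_0]$, the right-hand side is below 1 for small $h$ by (27) and compactness. Hence, $\tau_*(\epsilon)\ge T$ for small $\epsilon$, and $c_-\ge c$. ∎

**Theorem 4.** *Suppose $FB\ne0$ and $s<n$. Then $c_-\ge\sqrt{3/8}\,\gamma$. If $s=1$ or $s=n-1$, then $c_-\ge\frac{\sqrt3}2\gamma$. Moreover, for $s=1$ and $n\ge4$, we have $c_-\ge\beta_n\gamma$, where $\beta_n$ depends only on $n$ and tends to $\frac43$ as $n\to\infty$.*

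*Proof.* *Step 1: parabolic excursions.* Let $\mathcal L\subset\mathcal V$ be isotropic, meaning that $\omega$ vanishes on it. Let the rows of $L\in\mathbb R^{\ell\times n}$ form its basis, so that $F\Theta L^{\rm T}=0$ and $L\Theta L^{\rm T}=0$. For $S\in\mathbb S_n$ and $C\in\mathbb S_\ell$, put

$$
b:=F(\Theta S+\tau'\widetilde A)\Theta L^{\rm T},\qquad Y:=\tfrac12bCL. \tag{29}
$$

As $F\Theta$ has full row rank, there is $Z\in\mathbb R^{\ell\times n}$ with $F\Theta Z^{\rm T}=-\frac12bC$. Define the energy matrix

$$
R:=\frac1{2T}\Big(h^{-1}L^{\rm T}CL+h(L^{\rm T}Z+Z^{\rm T}L)+h^2S\Big). \tag{30}
$$

Let $E:=\Theta S+h^{-2}T\widetilde A=\Theta S+\tau'\widetilde A+O(h)$. The functions $G(u):=F{\rm e}^{uTA}$ and $q(u):=h^{-1}G(u)\Theta L^{\rm T}$ satisfy

$$
\begin{aligned}
G'&=qCL+h^2qZ+hG\Theta Z^{\rm T}L+h^2GE, & G(0)&=F,\\
q'&=h(qZ+GE)\Theta L^{\rm T}, & q(0)&=0.
\end{aligned}
$$

This linear system has bounded coefficients as $h\to0$, so its solution is bounded on $[0,1]$. The equations now give, in succession, $q=O(h)$, $G=F+O(h)$, $q=hub+O(h^2)$ and

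$$
G'=h(2u-1)Y+O(h^2).
$$

Thus, (28) holds with $\eta(u)=-u(1-u)Y$. Since $\max_{[0,1]}u^2(1-u)=\frac4{27}$, condition (27) holds if $\|Y\sqrt P\|^2<\frac{27}4\Delta_*$. For such $Y$, Lemma 2 gives

$$
c_-\ge\frac{\langle FB,YB\rangle}{3\|FB\|^2}. \tag{31}
$$

*Step 2: the available directions.* We claim that every $s\times n$ matrix with rows in $\mathcal L$ has the form $\frac12F\Theta S\Theta L^{\rm T}CL$. The claim is unaffected by changing the bases which form $F$ and $L$. For its proof, we may therefore assume that their first $k$ rows coincide and form a basis of the intersection of their row spaces. The rows of $F$ and the last $\ell-k$ rows of $L$ are then linearly independent. Hence, $\frac12F\Theta S\Theta L^{\rm T}$ runs over all $s\times\ell$ matrices with a symmetric leading $k\times k$ block.

Let $aL$ be the target matrix, and let $a_{11}$ be the leading $k\times k$ block of $a$. By the Taussky–Zassenhaus theorem [13], every real square matrix is similar to its transpose through a nonsingular real symmetric matrix. Choose such a $C_1$ with $C_1a_{11}C_1^{-1}=a_{11}^{\rm T}$, so that $a_{11}C_1^{-1}$ is symmetric. With $C:={\rm diag}(C_1,I_{\ell-k})$, the matrix $aC^{-1}$ has a symmetric leading block. This proves the claim.

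Replacing $(S,C)$ in (29) by $(S/x,xC)$ and letting $x\to0$ removes the contribution of $\widetilde A$. The matrices $Y$ in (29) are therefore dense among those with rows in $\mathcal L$. Taking the supremum in (31), we obtain

$$
c_-\ge\tfrac13\sqrt{\tfrac{27}4}\,\gamma(\mathcal L)=\tfrac{\sqrt3}2\gamma(\mathcal L). \tag{32}
$$

*Step 3: choice of the subspace.* If $s=1$ or $s=n-1$, a maximizer in (21) for $\mathcal V$ has its rows on one line. A line is isotropic, so (32) gives $c_-\ge\frac{\sqrt3}2\gamma$.

In general, use the orthogonal normal form of a real antisymmetric matrix. It provides a basis $\{e_j,f_j,w_i\}$ of $\mathcal V$, orthonormal for $xPy^{\rm T}$, in which only the pairs $e_j,f_j$ have nonzero $\omega$-products. The spaces $\mathcal L_1:={\rm span}\{e_j,w_i\}$ and $\mathcal L_2:={\rm span}\{f_j\}$ are isotropic. By (21), $\gamma(\mathcal L_1)^2+\gamma(\mathcal L_2)^2=\gamma^2$. Applying (32) to the one with the larger value gives $c_-\ge\sqrt{3/8}\,\gamma$.

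*Step 4: many modes.* Let $s=1$ and $d:=n/2-1\ge1$. Define $\beta_n:=2\sup\int_0^1\phi(u)\,{\rm d}u$, where $\phi$ ranges over real 1-periodic trigonometric polynomials of degree at most $d$ with $|\phi(u)|\le\sqrt{1-u}$ on $[0,1]$. Fix such a $\phi$, noting that $\phi(0)=\phi(1)=0$. Fix also $y\in\mathcal V\setminus{\rm span}\,F$ with $\|y\sqrt P\|^2<\Delta_*$.

The radical of $\omega$ on $\mathcal V$ is ${\rm span}\,F$. Choose a complement $\mathcal V_0$ to it which contains $y$. Then $\omega$ is nondegenerate on $\mathcal V_0$. Since the symplectic group is transitive on nonzero vectors, $\mathcal V_0$ has a symplectic basis $e_j,f_j$, $1\le j\le d$, with $y=\sum_jf_j$. Define a Hamiltonian matrix $H$ by $e_jH=2\pi jf_j$ and $f_jH=-2\pi je_j$, with $H$ vanishing on the $\omega$-orthogonal complement of $\mathcal V_0$. Then $FH=0$ and ${\rm e}^H=I_n$.

For $z=\sum_j(a_je_j+b_jf_j)$, we have

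$$
\omega(z{\rm e}^{uH},y)=\sum_j(a_j\cos2\pi ju-b_j\sin2\pi ju).
$$

So $z$ can be chosen with $\omega(z({\rm e}^{uH}-I_n),y)=-\phi(u)$.

For $\lambda>0$, the matrix $U:=I_n+\lambda\Theta y^{\rm T}y$ is symplectic and $FU=F$. Hence, $H_\lambda:=U^{-1}HU$ is Hamiltonian and $FH_\lambda=0$. As $F$ is a single nonzero row, there is a Hamiltonian matrix $H'$ with $FH'=\lambda^{-1}zUH_\lambda$. Define $R$ by $2T\Theta R=H_\lambda+hH'$. For fixed $\lambda$, the identity $F{\rm e}^{uTA}=F+TFA\int_0^u{\rm e}^{vTA}{\rm d}v$ gives (28) with

$$
\eta(u)=\lambda^{-1}z({\rm e}^{uH}-I_n)U=-\phi(u)y+\lambda^{-1}z({\rm e}^{uH}-I_n).
$$

The last term is $O((1-u)/\lambda)$, so (27) holds for large $\lambda$. Apply Lemma 2, let $\lambda\to\infty$, and take the supremum over $y$ and $\phi$. This gives $c_-\ge\beta_n\gamma$.

Finally, $\beta_n\le2\int_0^1\sqrt{1-u}\,{\rm d}u=\frac43$. Take any smooth $\psi$, compactly supported in $(0,1)$, with $0\le\psi(u)\le\sqrt{1-u}$. Let $\phi_d$ be its $d$th Fourier partial sum minus the value of that sum at zero. Then $\phi_d\to\psi$ in $C^1$, so $|\phi_d(u)-\psi(u)|\le\xi_d(1-u)$ with $\xi_d\to0$. Hence, $\phi_d/(1+\xi_d)$ is allowed in the definition of $\beta_n$. Since $\int_0^1\psi$ can be arbitrarily close to $\frac23$, we conclude that $\beta_n\to\frac43$. ∎

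Theorems 3 and 4, together with (7) at any fixed $R$, yield the following description of the exact supremum.

**Corollary 1.** *Suppose $FB\ne0$. If $\gamma=0$, then $\tau_*(\epsilon)=\tau'\epsilon+O(\epsilon^2)$. If $\gamma>0$, then, as $\epsilon\to0+$,*

$$
\sqrt{3/8}-o(1)\le\frac{\tau_*(\epsilon)-\tau'\epsilon}{\gamma\tau'\epsilon^{3/2}}\le\frac43+o(1).
$$

*This ratio tends to $\sqrt3/2$ if $s=n-1$. The constant $4/3$ cannot be lowered uniformly in $n$.*

For example, if one quadrature of a one-mode oscillator is stored, then $\mathcal V={\rm span}\,F$ and $\gamma=1$. For every $P$ and every coupling with $FB\ne0$,

$$
\tau_*(\epsilon)=\tau'\epsilon\Big(1+\tfrac{\sqrt3}2\sqrt\epsilon+o(\sqrt\epsilon)\Big).
$$

By (7), no bounded family of energy matrices produces an $\epsilon^{3/2}$ term. Its practical use is therefore limited by the Hamiltonian strength for which the model (1) remains valid. We do not determine the exact coefficient of this term when $s\le n-2$ and $\gamma>0$, nor the $\epsilon^2$ term when $s<n$ and $\gamma=0$.

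## VII. COHERENT OSCILLATOR NETWORKS

Consider finitely many OQHOs with direct energy and field-mediated couplings. By [4, Theorem 1], or by [1, Section VI] for two components, the network is again described by (1), (2). Let the adjustable parameters be the direct coupling blocks $R_{jk}^0=(R_{kj}^0)^{\rm T}$ associated with the edges of a given graph. These blocks enter the network energy matrix additively and do not affect $N$. The feasible energy matrices thus form an affine subspace of $\mathbb S_n$, and Theorem 1 applies.

**Corollary 2.** *Suppose the network satisfies $\Sigma\succ0$, $FB\ne0$ and $0<\epsilon\le\epsilon_0$. Then exactly one collection of direct coupling blocks maximizes the decoherence time (5). A collection is this maximizer if and only if*

$$
\big(\mathbf S(\Theta\Gamma(\tau(\epsilon,R),R))\big)_{jk}=0\qquad\text{for every edge }\{j,k\}.
$$

*Proof.* On an affine subspace, (15) says that $\mathbf S(\Theta\Gamma)$ is orthogonal to all feasible directions. These are the symmetric matrices supported on the blocks associated with the edges. ∎

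By (18), the leading terms of these equations as $\epsilon\to0$ are the linear conditions for the approximate problem in [1, Theorem 2] and [4]. Norm bounds on the coupling blocks are convex constraints, so they can be imposed through (15) without losing existence or uniqueness.
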